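# Heating the floor of a three-dimensional container: persistence of steady states and qualified optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stationary Boussinesq system in a three-dimensional container whose lower part is a vertical cylinder with smooth base. In that part the walls are at rest, the buoyancy is constant and vertical, and the side wall carries a single type of thermal condition. The sources belong to $L^6$, and no smallness is assumed. We prove that every steady state survives every sufficiently small change of the coefficients and sources, provided the heat flux may be adjusted on the whole floor. A change of size $\delta$ requires a correction of size $O(\sqrt\delta)$. We also prove that the Fritz John conditions of Abergel and Casas hold in qualified form whenever the control constraints are inactive on the floor. A linearization argument does not suffice: in a circular cylinder we construct a smooth steady state at which property C fails and the square root is sharp.

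**Keywords.** Boussinesq system, multistate equations, boundary control, abnormal multipliers, unique continuation.

## 1. INTRODUCTION

This paper concerns a steady convective flow controlled by the heat flux through the boundary. One flux may produce several states, and a state may disappear at a fold when the data vary. We ask whether the control can always prevent this loss. That is, given any steady state and slightly different data, is there a slightly different heating that keeps a steady state close to the given one?

The control problem was studied by Abergel and Casas [1], who minimized the vorticity over all pairs of controls and states. Their optimality system contains a multiplier $\alpha\ge0$ of the cost, which may vanish. They obtained $\alpha=1$ under property C of Gunzburger, Hou and Svobodny [9]. For unconstrained fluxes, this property says that a solution of the homogeneous adjoint system is zero if its temperature vanishes on the controlled boundary. It would also answer our question, by the implicit function theorem.

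Planar problems were treated by Lee and Imanuvilov [14]. The usual ways of securing $\alpha=1$ are to take small data or to assume that the optimal state is regular; see for instance [3], [16]. The difficulty is that the boundary temperature gives no direct access to the adjoint stress. For a related eigenvalue problem, Le Balc'h [13] proved unique continuation at the rest state of a planar channel, for diffusivities below the viscosity and outside a countable set. To stabilize general equilibria, Lasiecka, Priyasad and Triggiani [12] add an interior force to the thermal control. We know of no result covering all three-dimensional states with the boundary heat flux as the only control.

We show that property C can fail, even in a circular cylinder with constant gravity. Nevertheless, under hypothesis (H) below and with a flux that is free on the whole floor, the answer to our question is yes, and one can take $\alpha=1$. The reason is that the convective terms supply the directions that the linearized system misses.

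Each adjoint solution that is invisible from the floor defines a quadratic form, and our main task is to prove that this form has infinite index. Fluxes concentrated at a point show that a finite index would impose differential inequalities on the floor, first on the adjoint shear and then on the adjoint pressure. These inequalities have nontrivial local solutions. We exclude them by integrating up to the edge of the floor.

The passage from a large index to openness and to normal multipliers is a known principle, for which we refer to Agrachev and Sarychev [2] and Arutyunov [4]. We include a short proof by penalization, in the manner of [4]. Nonlinear terms are used to recover missing directions of evolution equations in [6], [7]. Concentrated boundary data go back to Kohn and Vogelius [11], and corners were used in unique continuation for the Stokes system by Osses and Puel [15].

Section 2 states the results and reduces them to the index property, which is proved in Section 3. The example is in Section 4. The Appendix contains a unique continuation lemma.

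We end with the notation. The domain $\Omega\subset\mathbb R^3$ is bounded, connected and Lipschitz. Its boundary $\Gamma$ is divided into two parts $\Gamma_0,\Gamma_1$ of positive measure. We write $x=(x',t)$ and $v=(v',v_3)$, and $\nabla',\Delta',\operatorname{div}'$ act on $x'$. We put $D(v)=\frac12(\nabla v+\nabla v^T)$ and
$$Y_0=\{z\in H^1_0(\Omega)^3:\operatorname{div}z=0\},\qquad T=\{\theta\in H^1(\Omega):\theta|_{\Gamma_0}=0\},\qquad X=Y_0\times T .$$
The norm of $L^s(\Omega)$ is $\|\cdot\|_s$. The negative index of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. The positive index is defined likewise.

## 2. CONTROL THROUGH THE FLOOR

The state equation, understood in the weak sense of [1], is
$$\begin{cases}-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=f+\beta\tau,\quad \operatorname{div}y=0&\text{in }\Omega,\\ -\kappa\Delta\tau+y\cdot\nabla\tau=g&\text{in }\Omega,\\ y=\phi_\Gamma\text{ on }\Gamma,\quad \tau=h\text{ on }\Gamma_0,\quad \kappa\,\partial_n\tau=u\text{ on }\Gamma_1.\end{cases}\tag{2.1}$$
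Here $\nu,\kappa>0$, $\beta\in L^\infty(\Omega)^3$, the field $\phi_\Gamma\in H^{1/2}(\Gamma)^3$ is tangential, $h$ is the trace of an $H^1$ function, and $u\in L^2(\Gamma_1)$. A *state* is a solution $(y,\tau)\in H^1(\Omega)^3\times H^1(\Omega)$. We make the following hypothesis.

**(H)** There are $\ell_0>0$ and a bounded connected open set $F\subset\mathbb R^2$ of class $C^\infty$ such that $\Omega\cap\{t<\ell_0\}=F\times(0,\ell_0)$. The floor $F\times\{0\}$, also denoted by $F$, lies in $\Gamma_1$. The wall $\partial F\times(0,\ell_0)$ lies either in $\Gamma_0$ or in $\Gamma_1$. For $t<\ell_0$ we have $\beta=e_3$ and $\phi_\Gamma=0$. Finally, $f\in L^6(\Omega)^3$ and $g\in L^6(\Omega)$.

The upper part of the container is arbitrary and may have a moving lid. A *perturbation* $\mu$ is an increment of $(\nu,\kappa,\beta,f,g)$ in $\mathbb R^2\times L^\infty(\Omega)^3\times H^{-1}(\Omega)^3\times L^{6/5}(\Omega)$, with norm $|\mu|$. The perturbed data need not satisfy (H).

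**THEOREM 2.1.** *Assume* (H), *and let $(y_0,\tau_0)$ be any state for a control $u_0\in L^2(\Gamma_1)$. There are a finite-dimensional space $E\subset C_c^\infty(F)$ and a constant $C$ with the following property. For every sufficiently small $\mu$ there is $e\in E$ such that the perturbed system with control $u_0+e$ has a state $(y,\tau)$ satisfying*
$$\|y-y_0\|_{H^1}+\|\tau-\tau_0\|_{H^1}+\|e\|_{L^2(F)}\le C|\mu|^{1/2}.$$

Given $N\ge0$ and a nonempty closed convex set $K\subset L^2(\Gamma_1)$, the boundary control problem of [1] is
$$\text{(P)}\qquad\text{minimize }J(y,u)=\frac12\int_\Omega|\nabla\times y|^2+\frac N2\int_{\Gamma_1}u^2\quad\text{subject to (2.1) and }u\in K .$$

**THEOREM 2.2.** *Assume* (H). *Let $(y_0,\tau_0,u_0)$ be a local solution of* (P) *such that*
$$\text{for every }e\in C_c^\infty(F)\text{ there is }\varepsilon>0\text{ with }u_0\pm\varepsilon e\in K.\tag{2.2}$$
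*Then there are $(p_0,q_0)\in X$ and $\lambda_0\in L^2(\Omega)$ such that, in the weak sense,*
$$\begin{cases}-\nu\Delta p_0-(y_0\cdot\nabla)p_0+(\nabla y_0)^Tp_0+\nabla\lambda_0=\tau_0\nabla q_0+\nabla\times(\nabla\times y_0),\\ -\kappa\Delta q_0-y_0\cdot\nabla q_0=\beta\cdot p_0,\qquad \partial_nq_0=0\text{ on }\Gamma_1,\end{cases}\tag{2.3}$$
$$\int_{\Gamma_1}(q_0+Nu_0)(u-u_0)\ge0\qquad\forall u\in K.\tag{2.4}$$

This is the system of [1, Theorem 3.3] with $\alpha=1$. Condition (2.2) is automatic if $K=L^2(\Gamma_1)$, or if $K$ constrains the flux only outside $F$, for example by insulating the wall.

**COROLLARY 2.3.** *Assume* (H), *and that $N>0$ or $K$ is bounded. Suppose that some global solution of* (P) *satisfies* (2.2). *Then the optimal value $\mathcal V(\mu)$ of the perturbed problem is continuous at $\mu=0$, and $\mathcal V(\mu)\le \mathcal V(0)+C|\mu|$ for small $\mu$.*

*Remark.* The proofs use the whole floor. We claim nothing for a control acting on only a part of it, and nothing about the dynamical stability of the states.

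### 2.1. The quadratic forms $Q_P$

Fix a state $(y_0,\tau_0)$ for $u_0$. For $w=(z,\theta)\in X$, let $\mathcal E(w,v,\mu)\in X'$ be the residual of the perturbed system at $(y_0,\tau_0)+w$ with control $u_0+v$. It is a continuous polynomial map, and near the origin
$$\mathcal E(w,v,\mu)=Lw+\mathcal N(w)-Bv+O(|\mu|),\tag{2.5}$$
where
$$\begin{aligned}\langle Lw,(\psi,\zeta)\rangle&=\int_\Omega\nu\nabla z:\nabla\psi+\big((y_0\cdot\nabla)z+(z\cdot\nabla)y_0-\beta\theta\big)\cdot\psi\\&\quad+\int_\Omega\kappa\nabla\theta\cdot\nabla\zeta+(y_0\cdot\nabla\theta+z\cdot\nabla\tau_0)\zeta,\\ \langle\mathcal N(w),(\psi,\zeta)\rangle&=\int_\Omega(z\cdot\nabla)z\cdot\psi+(z\cdot\nabla\theta)\zeta,\qquad \langle Bv,(\psi,\zeta)\rangle=\int_{\Gamma_1}v\zeta .\end{aligned}$$
Since $H^1\subset L^4$ compactly, $L$ is a compact perturbation of a coercive operator. Hence it is Fredholm of index zero. Put
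$$X_F=\{(\psi,\zeta)\in X:\zeta|_F=0\},\qquad \mathcal A=\ker L^*\cap X_F,\qquad \mathcal K=L^{-1}\big(B\,C_c^\infty(F)\big).$$
By the Hahn–Banach theorem, $B\,C_c^\infty(F)$ is dense in the annihilator of $X_F$. This density persists after intersection with the range of $L$, which is closed and of finite codimension. Therefore
$$\overline{\mathcal K}=\{w\in X:\ Lw=0\text{ on }X_F\}.\tag{2.6}$$
For $P=(p,q)\in X$ we define the continuous quadratic form
$$Q_P(w)=-\langle\mathcal N(w),P\rangle=\int_\Omega z\cdot D(p)z+\theta\,z\cdot\nabla q .$$

**PROPOSITION 2.4.** *Assume* (H). *For every nonzero $P\in\mathcal A$, the positive and negative indices of $Q_P$ on $\mathcal K$ are infinite.*

We prove this in Section 3 and draw its consequences now.

Let $P_1,\dots,P_k$ be a basis of $\ker L^*$. Choose a closed complement of $\ker L$ in $X$ and a complement $\mathcal Z$ of the range of $L$ in $X'$. For small $(\xi,v,\mu)$ with $\xi\in\ker L$, the implicit function theorem gives a smooth map $w(\xi,v,\mu)$, whose component in $\ker L$ is $\xi$, such that $\mathcal E(w,v,\mu)\in\mathcal Z$. This $w$ solves the state equation exactly when
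$$\Phi(\xi,v,\mu):=\big(\langle\mathcal E(w(\xi,v,\mu),v,\mu),P_i\rangle\big)_{i\le k}=0 .$$
Given a finite-dimensional $E\subset C_c^\infty(F)$, primes in this section denote derivatives in the variable $s=(\xi,e)\in\ker L\times E$.

**LEMMA 2.5.** *One can choose $E$, a number $\varepsilon_0>0$ and a neighbourhood of $(\xi,v,\mu)=0$ so that, at no point of this neighbourhood, a unit vector $a\in\mathbb R^k$ satisfies*
$$|a\cdot\Phi'|\le\varepsilon_0\qquad\text{and}\qquad a\cdot\Phi''[s,s]\ge-\varepsilon_0|s|^2\quad\forall s\in\ker\Phi'.\tag{2.7}$$

*Proof.* Choose $E$ so large that two properties hold. First, every element of $\ker L^*$ that annihilates $BE$ belongs to $\mathcal A$. Second, for every nonzero $P\in\mathcal A$, the form $Q_P$ is positive definite on some $(k+1)$-dimensional subspace of $L^{-1}(BE)$. The second is possible by Proposition 2.4 and the compactness of the unit sphere of $\mathcal A$.

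Suppose that (2.7) holds at points tending to $0$, with constants tending to $0$ and vectors $a_n\to a$. Put $P=\sum a_iP_i\neq0$. Since $0=a\cdot\Phi'(0)(\xi,e)=-\langle Be,P\rangle$, we have $P\in\mathcal A$.

Every solution $w$ of $Lw=Be$ with $e\in E$ equals $w'(0)s$, where $s=(\xi,e)$ and $\xi$ is the component of $w$ in $\ker L$. As $L^*P=0$, we get $a\cdot\Phi''(0)[s,s]=-2Q_P(w)$. So $a\cdot\Phi''(0)$ is negative definite on a subspace of dimension $k+1$. At each point of the sequence, $\ker\Phi'$ has codimension at most $k$ and contains a unit vector of this subspace. Passing to the limit in (2.7) gives a contradiction. $\square$

### 2.2. Proof of Theorem 2.1

Minimize $|\Phi(s,\mu)|+\frac{\varepsilon_0}2|s|^2$ over a small fixed closed ball, of radius at most $1$, in $\ker L\times E$. Comparison with $s=0$ shows that a minimizer satisfies $|s|\le C|\mu|^{1/2}$. It is therefore interior when $\mu$ is small.

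If $\Phi\neq0$ at the minimizer, the first and second order conditions give (2.7) with $a=\Phi/|\Phi|$. Hence $\Phi(s,\mu)=0$. Since $\|w(s,\mu)\|\le C(|s|+|\mu|)$, the theorem follows. $\square$

### 2.3. Proof of Theorem 2.2 and Corollary 2.3

Take $\mu=0$, and let $j(\xi,v)$ be the cost at $(y_0,\tau_0)+w(\xi,v,0)$ with control $u_0+v$. Fix $u_1,\dots,u_l\in K$ and put $v=e+\sum c_i(u_i-u_0)$. By (2.2) and convexity, $u_0+v\in K$ for small $e\in E$ and small $c_i\ge0$. On a small compact set $\{|s|\le\rho,\ 0\le c_i\le\rho\}$, minimize
$$j+\frac n2|\Phi|^2+|s|^2+|c|^2 .$$
By local optimality, the minimizers tend to $0$ as $n\to\infty$. With $\Lambda_n=n\Phi$, they satisfy
$$|\Lambda_n\cdot\Phi'|\le C,\qquad \Lambda_n\cdot\Phi''[\tilde s,\tilde s]\ge-C|\tilde s|^2\quad\forall \tilde s\in\ker\Phi' .$$
The constant $C$ depends only on bounds for $j'$ and $j''$ near $0$, and not on the $u_i$. Lemma 2.5 gives $|\Lambda_n|\le C/\varepsilon_0$. Since $\partial_\xi\Phi(0)=0$, the first order conditions yield, for a limit point $\Lambda$,
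$$\partial_\xi j(0)=0,\qquad\big(\partial_vj(0)+\Lambda\cdot\partial_v\Phi(0)\big)(u_i-u_0)\ge0 .$$
By the finite intersection property in the ball $|\Lambda|\le C/\varepsilon_0$, a single $\Lambda$ works for all $u\in K$.

Let $J_w\in X'$ be the derivative of the cost with respect to the state. The first relation says that $J_w$ vanishes on $\ker L$. Thus $J_w=L^*\tilde P$, and we may choose $\tilde P$ to annihilate $\mathcal Z$. Then
$$\partial_vj(0)v=\langle Bv,\tilde P\rangle+N\int_{\Gamma_1}u_0v,\qquad \partial_v\Phi_i(0)v=-\langle Bv,P_i\rangle .$$
So $P_0=(p_0,q_0)=\tilde P-\sum\Lambda_iP_i$ satisfies (2.4) and $L^*P_0=J_w$. The latter is (2.3), with the pressure given by de Rham's theorem. This proves Theorem 2.2.

For the corollary, take $(w,e)$ from Theorem 2.1. Then $u_0+e\in K$ for small $\mu$, and $Lw=Be+O(|\mu|)$ by (2.5). The cost changes by
$$\langle Lw,P_0\rangle+N\int_F u_0e+O(|\mu|)=\int_F(q_0+Nu_0)e+O(|\mu|).$$
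The last integral vanishes by (2.2) and (2.4), which proves the upper bound.

Now take almost optimal triples for $\mu_n\to0$. Their controls are bounded. Their velocities are bounded in $H^1$, because $\|\nabla\times z\|_2=\|\nabla z\|_2$ on $Y_0$. The heat equation then bounds their temperatures. A weak limit is admissible for $\mu=0$, so $\liminf\mathcal V(\mu_n)\ge\mathcal V(0)$. $\square$

## 3. THE INDEX OF THE QUADRATIC FORMS

We write $(y,\tau)$ for $(y_0,\tau_0)$, fix $P=(p,q)\in\mathcal A$, and put $Q=Q_P$. After absorbing gradients into the pressure $\lambda\in L^2(\Omega)$, the equation $L^*P=0$ gives
$$-\nu\Delta p+\nabla\lambda=2D(p)y+\tau\nabla q,\qquad \operatorname{div}p=0,\qquad-\kappa\Delta q=y\cdot\nabla q+\beta\cdot p .\tag{3.1}$$
On $F$ we have $p=0$ and $q=\partial_tq=0$. The missing Cauchy data are $\partial_tp'$ and $\lambda$.

### 3.1. Regularity near the floor

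**LEMMA 3.1.** *Let $\ell<\ell_0$ and $F'\Subset F$.*

(i) *On $F\times(0,\ell)$ we have $y,p\in H^2$, $\lambda\in H^1$ and $q\in W^{2,6}$.*

(ii) *On $F'\times(0,\ell)$ we have $y\in W^{2,6}$, $p,q\in W^{4,6}\subset C^{3,1/2}$, $\lambda\in W^{3,6}$, and $|\nabla^jq|\le Ct^{7/2-j}$ for $j\le3$.*

(iii) *The integral $\int_{F'}|\nabla\tau(x',t)|^2dx'$ is bounded for $0<t<\ell$.*

*Proof.* (i) We use the regularity of the Dirichlet problem for the Stokes system in a finite cylinder with smooth base (Dauge [8]), for $s=2/5$ and $s=1$. If the force is in $H^{s-1}$, and the divergence is in $H^s$ and vanishes near the edges, then the solution is in $H^{1+s}\times H^s$. A cutoff in $t$ localizes this statement.

Since $(y\cdot\nabla)y\in L^{3/2}\subset H^{-3/5}$, we get $y\in H^{7/5}$. Then $(y\cdot\nabla)y\in L^2$, so $y\in H^2\subset L^\infty$.

The extension of $q$ by zero to $t<0$ solves its equation across the floor, with a homogeneous Dirichlet or Neumann condition on a smooth wall. It is therefore in $H^2$, and then in $W^{2,6}$. The force in the equation for $p$ is now in $L^2$, which gives the rest of (i).

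(ii) We use local estimates at a flat boundary, shrinking the set at each step. They give $y,p\in W^{2,6}$, then $q\in W^{3,6}$, then $q\in W^{4,6}$. On $F$ we have $\partial_tp_3=-\operatorname{div}'p'=0$. The equation for $q$ therefore gives $\partial_t^2q=\partial_t^3q=0$ there, and the bounds on $\nabla^jq$ follow.

Since $\tau,g\in L^6$, interior estimates on balls of radius comparable to $t$ give $t\nabla\tau,\ t^2\nabla^2\tau\in L^6$. Hence $\tau\nabla q\in W^{2,6}$. Two more Stokes estimates give $p\in W^{4,6}$ and $\lambda\in W^{3,6}$.

(iii) Let $\chi$ be a cutoff with $\partial_t\chi=0$ on $F$. Then $(1-\Delta)(\chi\tau)\in L^2$ in the half-space, with Neumann datum $\chi u_0/\kappa\in L^2$. Put $\Lambda=(1-\Delta')^{1/2}$. The function $\chi\tau$ is the sum of an $H^2$ function and $\Lambda^{-1}e^{-t\Lambda}(\chi u_0/\kappa)$. Both have the stated property. $\square$

### 3.2. A computation in the half-space

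Let $H_0$ be a real function on $\mathbb R^2$ whose unitary Fourier transform is in $C_c^\infty(\mathbb R^2\setminus\{0\})$. Let $H$ be its decaying harmonic extension to $t>0$. Put
$$A=\frac{t^2H}{8\nu},\qquad\Theta=H_{tt},\qquad Z=\nabla A_t-(\Delta A)e_3=\frac1{8\nu}\big(\nabla'(2tH+t^2H_t),\ t^2H_{tt}\big).$$
These functions decay rapidly with all their derivatives. We have $\Delta\Theta=0$, $\operatorname{div}Z=0$, and $Z=0$ at $t=0$. Moreover $\nu\Delta^2A=\Theta$, so $-\nu\Delta Z-\Theta e_3$ is a gradient.

For an integer $m\ge1$, a $2\times2$ matrix $S$ and a unit vector $\omega\in\mathbb R^2$, define
$$\sigma_m(S,\omega)=(m+1)\,\omega\cdot S\omega+c_m\operatorname{tr}S,\qquad c_m=\frac{2\nu}{\kappa}\,\frac{(m+3)(m+4)}{(m+1)(m+2)}-(2m+3).$$

**LEMMA 3.2.** *Let $V$ be an affine vector field on $\mathbb R^2$ with $\nabla'V=S$, and let*
$$p^*=\Big(t^mV,\ -\frac{t^{m+1}\operatorname{tr}S}{m+1}\Big),\qquad q^*=\frac{t^{m+3}\operatorname{tr}S}{\kappa(m+1)(m+2)(m+3)} .$$
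*Then*
$$\int_{t>0}Z\cdot D(p^*)Z+\Theta Z\cdot\nabla q^*=\frac{(m+2)!}{2^{m+9}\nu^2}\int_{\mathbb R^2}\sigma_m\Big(S,\frac\xi{|\xi|}\Big)\frac{|\hat H_0|^2}{|\xi|^{m+1}}\,d\xi.\tag{3.2}$$

*Proof.* Put $\Xi=\Delta A=(H+2tH_t)/(4\nu)$. Then $\nabla\times Z=(-\partial_2\Xi,\partial_1\Xi,0)$, and
$$\int Z\cdot D(p^*)Z=-\int\big((\nabla\times Z)\times Z\big)\cdot p^*=-\int t^mZ_3\,V\cdot\nabla'\Xi+\int p^*_3\,Z'\cdot\nabla'\Xi .$$
Write $\xi=k\omega$ with $k=|\xi|$. Suppose that $\hat f_i=a_i(k)\hat H_0$ with $a_i$ real. Plancherel's formula and an integration by parts in $\xi$ give
$$\int f_1\,V\cdot\nabla'f_2\,dx'=\frac12\int\Big[k\Big(a_2\frac{da_1}{dk}-a_1\frac{da_2}{dk}\Big)\omega\cdot S\omega-a_1a_2\operatorname{tr}S\Big]|\hat H_0|^2d\xi .$$
We use this with $a_1=k^2e^{-kt}$ and $a_2=(1-2kt)e^{-kt}$.

Put $r=2kt$ and $I=\int_0^\infty t^{m+2}e^{-r}dt=(m+2)!/(2k)^{m+3}$. Inserting a factor $r$ in this integral multiplies it by $m+3$, and a factor $r^2$ multiplies it by $(m+3)(m+4)$. The integrals of $t^mZ_3V\cdot\nabla'\Xi$, of $p_3^*Z'\cdot\nabla'\Xi$ and of $\Theta Z_3\partial_tq^*$ thus have the following densities with respect to $|\hat H_0|^2d\xi$:
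$$\frac{k^2}{64\nu^2}\int_0^\infty t^{m+2}e^{-r}\big[(2-r)\,\omega\cdot S\omega-(1-r)\operatorname{tr}S\big]dt=\frac{k^2I}{64\nu^2}\big[(m+2)\operatorname{tr}S-(m+1)\,\omega\cdot S\omega\big],$$
$$-\frac{k^2\operatorname{tr}S}{32\nu^2(m+1)}\int_0^\infty t^{m+2}e^{-r}\Big(2-\frac r2\Big)(1-r)\,dt=-\frac{k^2I}{64\nu^2}(m+1)\operatorname{tr}S,$$
$$\frac{k^2\operatorname{tr}S}{32\nu\kappa(m+1)(m+2)}\int_0^\infty t^{m+2}e^{-r}r^2dt=\frac{k^2I}{64\nu^2}(c_m+2m+3)\operatorname{tr}S .$$
Subtracting the first from the sum of the other two gives (3.2). $\square$

### 3.3. Fluxes concentrated at a point

Put $V_m=\frac1{m!}\partial_t^mp'(\cdot,0)$. By Lemma 3.1, $V_1$ and $V_2$ are of class $C^1$ in $F$.

**LEMMA 3.3.** *Suppose that $Q$ has finite negative index on $\overline{\mathcal K}$. Let $m=1$, or let $m=2$ and $V_1\equiv0$. Then $\sigma_m(\nabla'V_m,\omega)\ge0$ in $F$ for all unit vectors $\omega$.*

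*Proof.* By Lemma 3.1(iii), the function
$$x_0\mapsto\delta^{-3}\int_{F'\times(0,\ell)}|\nabla\tau|^2\,(1+|x-x_0|/\delta)^{-4}dx\tag{3.3}$$
is bounded in $L^1(F')$ as $\delta\to0$. By Fatou's lemma, for almost every $x_0\in F'$ it stays bounded along some sequence $\delta\to0$. By continuity it is enough to treat such a point. We take $x_0=0$ and let $\delta$ run through that sequence.

*Step 1: approximate solutions.* Let $\chi$ be a cutoff equal to $1$ near $0$, with small support. Put
$$A_\delta=\delta^4\chi\,A(x/\delta),\qquad z_\delta=\nabla\partial_tA_\delta-(\Delta A_\delta)e_3,\qquad\theta_\delta=\chi\,\Theta(x/\delta).$$
Then $(z_\delta,\theta_\delta)\in X$, and for $j\ge0$ and $s\ge1$,
$$\big\||x|^j\theta_\delta\big\|_s+\delta^{-2}\big\||x|^jz_\delta\big\|_s\le C\delta^{j+3/s}.\tag{3.4}$$
These functions are $O(\delta^\infty)$ away from $0$. The errors $\Delta\theta_\delta$ and $\nu\Delta^2A_\delta-\theta_\delta$ are $O(\delta^\infty)$ everywhere.

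*Step 2: a temperature corrector.* Let $T_F=\{\zeta\in T:\zeta|_F=0\}$. By the Lax–Milgram theorem there is $\vartheta_\delta\in T_F$ such that
$$\int\kappa\nabla\vartheta_\delta\cdot\nabla\zeta+(y\cdot\nabla\vartheta_\delta)\zeta=\int\theta_\delta\,y\cdot\nabla\zeta\qquad\forall\zeta\in T_F .$$
Since $|y|\le Ct$ near $0$, we have $\|\vartheta_\delta\|_{H^1}\le C\delta^{5/2}$. We claim that, for every small half-ball $U$ centred at $0$,
$$\delta^{-9/2}\vartheta_\delta\rightharpoonup0\text{ in }L^{6/5}(\Omega),\qquad\|\vartheta_\delta\|_{L^6(\Omega\setminus U)}\le C_U\delta^{9/2}.\tag{3.5}$$

Let $G\in L^{6/5}(\Omega)\cap L^6(U)$, and let $\zeta_G\in T_F$ solve the transposed problem with source $G$. Then $\int G\vartheta_\delta=\int\theta_\delta\,y\cdot\nabla\zeta_G$. On a smaller half-ball $U'$, the $W^{2,6}$ norm of $\zeta_G$ is at most $C_U(\|G\|_{6/5}+\|G\|_{L^6(U)})$.

On the floor, $y_3$, $\partial_ty_3$ and $\nabla'\zeta_G$ vanish. By Hardy's inequality,
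$$t^{-2}y\cdot\nabla\zeta_G=\frac{y_3}{t^2}\,\partial_t\zeta_G+\frac{y'}t\cdot\frac{\nabla'\zeta_G}t$$
obeys the same bound in $L^6(U')$. By (3.4), $\delta^{-9/2}t^2\theta_\delta$ is bounded in $L^{6/5}$. It concentrates at $0$, so it tends weakly to zero. Taking first $G\in L^6(\Omega)$, and then $G$ vanishing in $U$, proves (3.5).

*Step 3: exact solutions.* Let $R_\delta$ be the restriction of $L(z_\delta,\theta_\delta+\vartheta_\delta)$ to $X_F$. Up to $O(\delta^\infty)$,
$$\langle R_\delta,(\psi,\zeta)\rangle=-2\int y\cdot D(\psi)z_\delta-\int\vartheta_\delta\,\beta\cdot\psi+\int(t\,z_\delta\cdot\nabla\tau)\,\frac\zeta t .$$
The functions $y\otimes z_\delta$ and $t\,z_\delta\cdot\nabla\tau$ are $O(\delta^{9/2})$ in $L^2$, the second by the bound on (3.3). Both concentrate at $0$. Together with (3.5) and Hardy's inequality, this shows that $\delta^{-9/2}R_\delta\rightharpoonup0$ in $X_F'$.

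The operator $L_F:X_F\to X_F'$ induced by $L$ is Fredholm. Let $k_F$ be the codimension of its range, and let $L_F^\dagger:X_F'\to X_F$ be a bounded operator that is a right inverse on this range. Put
$$r_\delta=(r^z_\delta,r^\theta_\delta)=-L_F^\dagger R_\delta,\qquad w_\delta=(z_\delta,\theta_\delta+\vartheta_\delta)+r_\delta .$$
Then $\delta^{-9/2}r_\delta\rightharpoonup0$ in $X$. The map $H_0\mapsto w_\delta$ is linear. By (2.6), $w_\delta\in\overline{\mathcal K}$ as soon as $H_0$ satisfies $k_F$ linear conditions, which depend on $\delta$.

*Step 4: the value of $Q$.* Let $p^*,q^*$ be given by Lemma 3.2 with $S=\nabla'V_m(0)$ and $V=V_m(0)+Sx'$. Taylor's formula and $\operatorname{div}p=0$ give, for a constant $b\in\mathbb R^2$,
$$p=p^*+(t^{m+1}b,0)+O(|x|^{m+3/2}),$$
and the gradient of the remainder is $O(|x|^{m+1/2})$.

We have $y\cdot\nabla q=O(t^{7/2})$ and $-\kappa\Delta q^*=p_3^*$. So the extension of $q-q^*$ by zero to $t<0$ has Laplacian $O(|x|^{m+3/2})$. By the pointwise Schauder estimate (see [10]), this extension is a polynomial of degree at most $m+3$ plus a remainder $O(|x|^{m+7/2})$ with gradient $O(|x|^{m+5/2})$. The polynomial is zero, because the extension vanishes for $t<0$.

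By Lemma 3.2 with $S=0$, the terms $t^mV_m(0)$ and $t^{m+1}b$ contribute nothing to the half-space form. If $\mathcal Q(H_0)$ denotes the right side of (3.2), scaling therefore gives
$$Q(z_\delta,\theta_\delta)=\delta^{m+7}\mathcal Q(H_0)+O(\delta^{m+15/2}).$$

We now bound the other terms of $Q(w_\delta)$. Near $0$ we have $|\nabla p|\le C|x|^{m-1}$ and $|\nabla q|\le C|x|^{m+2}$. Using (3.4) with $s=6/5$,
$$\Big|\int z_\delta\cdot D(p)r_\delta^z\Big|+\Big|\int\theta_\delta\,r^z_\delta\cdot\nabla q\Big|\le C\delta^{m+8},\qquad\Big|\int(\vartheta_\delta+r_\delta^\theta)\,z_\delta\cdot\nabla q\Big|\le C\delta^{m+9}.$$
By Rellich's theorem, $\|r_\delta\|_4=o(\delta^{9/2})$, so $Q(r_\delta)=o(\delta^9)$. Finally,
$$\Big|\int\vartheta_\delta\,r^z_\delta\cdot\nabla q\Big|\le\|\vartheta_\delta\|_{6/5}\|r_\delta\|_6\sup_U|\nabla q|+\|\vartheta_\delta\|_{L^6(\Omega\setminus U)}\|r_\delta\|_3\|\nabla q\|_2 .$$
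This is $o(\delta^9)$ by (3.5), on letting first $\delta\to0$ and then $U$ shrink. Since $m\le2$, we conclude that $\delta^{-m-7}Q(w_\delta)\to\mathcal Q(H_0)$.

*Step 5: conclusion.* Suppose that $\sigma_m(S,\omega)<0$ for some $\omega$. Then $\mathcal Q$ is negative definite on the functions $H_0$ whose spectrum lies in a narrow cone around $\pm\omega$. Take an $n$-dimensional space of them. For small $\delta$, the form $H_0\mapsto Q(w_\delta)$ is negative definite on this space. The negative index of $Q$ on $\overline{\mathcal K}$ is then at least $n-k_F$ for every $n$, a contradiction. $\square$

### 3.4. The edge of the floor

Let $d\in C^\infty(\overline F)$ be positive in $F$ and equal to the distance to $\partial F$ near $\partial F$. Put
$$\eta_\varepsilon=\frac{d^4}{(d^2+\varepsilon^2)^2}.$$
The next lemma is a weak Neumann condition for the trace of $\lambda$ on $F$.

**LEMMA 3.4.** *If $V_1\equiv0$, then for every $\chi\in C^\infty(\overline F)$,*
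$$\lim_{\varepsilon\to0}\int_F\lambda\operatorname{div}'(\chi\nabla'\eta_\varepsilon)\,dx'=0 .$$

*Proof.* In the plane of the variables $(d,t)$, put $R^2=d^2+(t+\varepsilon)^2$ and
$$\Psi=-\varepsilon\,\partial_t\frac{d^3}{R^4}=\frac{4\varepsilon d^3(t+\varepsilon)}{R^6}.$$
In polar coordinates, $d^3/R^4=(3\cos\varphi+\cos3\varphi)/(4R)$, which is biharmonic. Hence the planar Laplacian $\Delta_2\Psi$ is harmonic and homogeneous of degree $-4$ in $(d,t+\varepsilon)$. It has a homogeneous conjugate $\Pi$, with $\Pi_d=(\Delta_2\Psi)_t$ and $\Pi_t=-(\Delta_2\Psi)_d$. We have
$$|\nabla^j\Psi|\le C\varepsilon R^{-2-j},\qquad|\Pi|\le C\varepsilon R^{-4},\qquad\Psi(d,0)\nabla'd=\nabla'\eta_\varepsilon .$$

Away from $\partial F$, $\nabla'\eta_\varepsilon=O(\varepsilon^2)$ in $C^1$. We may therefore assume that $\chi$ is supported in the collar where $d$ is the distance. Extend $\chi$ by a cutoff in $t$, supported in $t<\ell$, and define
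$$W=\partial_t(\chi\Psi)\,\nabla d-\operatorname{div}'(\chi\Psi\nabla'd)\,e_3 .$$
This field is smooth and divergence free, and it vanishes on the wall. Since $|\nabla d|=1$,
$$|W|\le C\varepsilon R^{-3},\qquad|\Delta W-\nabla(\chi\Pi)|\le C\varepsilon R^{-4}.$$

Multiply the first equation of (3.1) by $W$, and call its right side $G$. We have $p=\partial_tp=0$ on the floor and $p=W=0$ on the wall. Green's formula, justified by Lemma 3.1(i), gives
$$\int_F\lambda\operatorname{div}'(\chi\nabla'\eta_\varepsilon)=\int_\Omega G\cdot W+\nu\int_\Omega p\cdot\big(\Delta W-\nabla(\chi\Pi)\big).$$
As $R\ge t$, the right side is bounded by
$$C\int_{\operatorname{supp}\chi}\Big(\frac{|G|}t+\frac{|p|}{t^2}\Big)\frac{\varepsilon}{R^2}\,dx .$$
By Lemma 3.1(i) and Hardy's inequality, $p/t^2$ and $\nabla p/t$ are in $L^2$, and $\nabla q/t$ is in $L^6$. So $G/t\in L^2$. The functions $\varepsilon R^{-2}$ are bounded in $L^2$ and tend to zero almost everywhere, hence weakly. The lemma follows. $\square$

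### 3.5. Proof of Proposition 2.4

The indices of $Q$ on $\mathcal K$ and on $\overline{\mathcal K}$ coincide, and $Q_{-P}=-Q_P$. It is thus enough to show that $P=0$ when $Q$ has finite negative index on $\overline{\mathcal K}$.

Let $\gamma_\rho=\gamma(d/\rho)$, where $\gamma$ is smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

*The shear vanishes.* The function $\partial_tp$ is in $H^1(F\times(0,\ell))$ and vanishes on the wall. Integrating in $t$ and using Hardy's inequality in $F$, we get
$$\int_F\frac{|V_1|^2}d\le C\int_{F\times(0,\ell)}\frac{|\partial_tp|}d\big(|\partial_tp|+|\partial_t^2p|\big)<\infty .$$
By the Cauchy–Schwarz inequality,
$$\int_F|V_1|\,|\nabla'\gamma_\rho|\to0\qquad\text{as }\rho\to0.\tag{3.6}$$
Hence $\int_F\gamma_\rho\,\sigma_1(\nabla'V_1,\omega)\to0$. The integrand is nonnegative by Lemma 3.3, so $\sigma_1(\nabla'V_1,\omega)\equiv0$ for all $\omega$.

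In particular, $\omega\cdot(\nabla'V_1)\omega$ does not depend on $\omega$. These are the Cauchy–Riemann equations for $V_1$, viewed as a complex function. By (3.6), its extension by zero satisfies them in the whole plane. An entire function with compact support is zero, so $V_1\equiv0$.

*The pressure is constant.* On $F$, equation (3.1) now reads $2\nu V_2=\nabla'\lambda$. Lemma 3.3 with $m=2$ gives
$$3\,\omega\cdot(\nabla'^2\lambda)\omega+c_2\Delta'\lambda\ge0\qquad\text{for all }\omega.\tag{3.7}$$
This forces $\Delta'\lambda$ to have one sign in $F$. If $c_2\ne-3/2$, average (3.7) over $\omega$. If $c_2=-3/2$, then (3.7) says that the Hessian of $\lambda$ is a multiple of the identity. It is then constant, since $F$ is connected.

We have $\lambda\in L^2(F)$, and $\eta_\varepsilon$ vanishes to fourth order on $\partial F$. Testing with $\gamma_\rho\eta_\varepsilon$ and letting $\rho\to0$ gives $\int\eta_\varepsilon\Delta'\lambda=\int\lambda\Delta'\eta_\varepsilon$. By Lemma 3.4 with $\chi=1$ and monotone convergence, $\Delta'\lambda\equiv0$.

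By (3.7), the Hessian is now nonnegative with trace zero. So $\nabla'\lambda$ is a constant vector $c$. Lemma 3.4 gives $\int_{\partial F}\chi\,c\cdot\nabla'd=0$ for every $\chi$, and hence $c=0$.

*Conclusion.* After subtracting a constant from $\lambda$, all of $p,\nabla p,\lambda,q,\nabla q$ vanish on $F$. Extend $p,\lambda,q$ and the coefficients by zero to $\Omega\cup(F\times(-1,0])$. By Lemma 3.1 and interior regularity, the extensions satisfy the hypotheses of Lemma A.1. Therefore $P=0$. $\square$

## 4. A STATE AT WHICH PROPERTY C FAILS

Let $r=|x'|$. After a vertical translation, take $\Omega=\{r<1,\ |t|<1\}$, with $\beta=e_3$ and $\phi_\Gamma=0$, $h=0$, $u_0=0$. The partition of $\Gamma$ is any one allowed by (H).

**THEOREM 4.1.** *For all $\nu,\kappa>0$ there are smooth compactly supported sources $f,g$, a smooth state $(y_0,\tau_0)$, and a nonzero $(p,q)\in\ker L^*$ with $q\in C_c^\infty(\Omega)$.*

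Thus $\int_{\Gamma_1}qv=0$ for every $v$, and property C fails at this state for every $K$ containing $0$. We do not claim that the state is optimal.

**COROLLARY 4.2.** *The exponent $1/2$ in Theorem 2.1 cannot be improved.*

*Proof.* Replace $f$ by $f+\delta p$. Let $(y_0,\tau_0)+w$ be a state for any control. Testing its equation with $(p,q)$ gives $\langle\mathcal N(w),(p,q)\rangle=\delta\|p\|_2^2$. Here $p\ne0$, since otherwise the adjoint heat equation would give $q=0$. So $\|w\|\ge c|\delta|^{1/2}$. $\square$

Swirling flows are a classical source of degenerate states (Yudovich [17]). The point of the following construction is to confine the meridional part of the adjoint velocity, so that only a swirl reaches the boundary.

*Proof of Theorem 4.1.* All scalar functions below depend only on $(r,t)$. Put $x^\perp=(-x_2,x_1,0)$. Then
$$\Delta(ax^\perp)=(\Delta_5a)x^\perp,\qquad\nabla a\times\nabla b=[a,b]x^\perp,\qquad[a,b]=\frac{a_tb_r-a_rb_t}r,$$
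where $\Delta_5=\partial_r^2+\frac3r\partial_r+\partial_t^2$ is the Laplacian of $\mathbb R^4\times\mathbb R$.

Let $\rho$ be small. Let $a$ be the product of $(t+t^3)/2$ and a radial cutoff equal to $1$ for $|x|\le\rho$ and supported in $|x|<2\rho$. Define
$$\bar q=e_3\cdot\nabla\times(ax^\perp),\qquad A=-\kappa\Delta_5a,\qquad\bar p=\nabla\times(Ax^\perp),\qquad G=\nu\Delta_5^2A .$$
Then $-\kappa\Delta\bar q=\bar p_3$. For $|x|\le\rho$ we have $\bar q=t+t^3$ and $A=-3\kappa t$. The function $G$ is odd in $t$ and supported in $\rho\le|x|\le2\rho$.

We look for
$$y_0=m\,x^\perp,\qquad p=\varepsilon\bar p+\varphi\,x^\perp,\qquad q=\varepsilon\bar q ,$$
with $\varphi=0$ on $\Gamma$. The last equation of (3.1) holds because $y_0\cdot\nabla q=0$. We have $2D(p)y_0=m(r^2\nabla\varphi-2\varepsilon A_tx^\perp)$. The azimuthal part of the first equation, and the curl of its meridional part, therefore read
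$$-\nu\Delta_5\varphi=-2\varepsilon A_tm,\qquad\varepsilon G=[r^2m,\varphi]+\varepsilon[\tau_0,\bar q].$$
Since $\Omega$ is simply connected, these equations are sufficient.

Let $b$ be smooth, radial and supported in $|x|<\rho/2$, normalized so that its Newtonian potential in $\mathbb R^5$ is $|x|^{-3}$ for $|x|\ge\rho/2$. Put $m=m_1+\varepsilon m_2$ with $m_1=\nu b/(6\kappa\varepsilon)$. It is enough to solve
$$-\Delta_5\varphi=b-\frac{2\varepsilon^2}\nu A_tm_2,\qquad[r^2m_2,\varphi]=G,\qquad\varepsilon[\tau_0,\bar q]=-[r^2m_1,\varphi].\tag{4.1}$$

*The first two equations.* Let $\varphi_0$ solve $-\Delta_5\varphi_0=b$ with zero boundary values. Outside the support of $b$ it equals $|x|^{-3}$ plus a function that is harmonic in the whole cylinder and bounded by $1$. For $\rho$ small, the radial derivative of $\varphi_0$ is thus negative on the shell $\mathcal S=\{3\rho/4\le|x|\le3\rho\}$. Moreover, there are $c_1<c_2$ such that $c_1<\varphi_0<c_2$ on $\operatorname{supp}G$, and the level sets with $c_1\le c\le c_2$ are radial graphs in the interior of $\mathcal S$. We fix such a $\rho$.

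These properties persist in a small closed ball $\mathcal B$ around $\varphi_0$ in the space of functions in $C^1(\mathcal S)$ that are even in $t$. For $\varphi\in\mathcal B$, write its level sets as $|x|=R(c,s)$, where $s=t/|x|$. In the coordinates $(c,s)$, the equation $[M,\varphi]=G$ becomes $M_s=GR^2R_c$. We set
$$M(c,s)=\int_{-1}^sGR^2R_c\,d\tilde s,\qquad m_2[\varphi]=M/r^2,$$
extended by zero. The integrand is odd in $s$, so $M$ is even and vanishes at both poles. It also vanishes for $c$ near $c_1$ or $c_2$.

Division by $r^2$ costs no regularity. Indeed, near a pole let $\omega'=x'/|x|$, and let $\mathcal I(c,\omega')$ be the integrand. Then
$$m_2=\pm R^{-2}\int_0^1\mathcal I(c,\sigma\omega')\,\frac{\sigma\,d\sigma}{\sqrt{1-\sigma^2|\omega'|^2}} .$$
Hence $\varphi\mapsto m_2[\varphi]$ is bounded and continuous from $\mathcal B$ to $C^0$. Viewing the functions on $\mathbb R^5$, it also takes $C^{j,1/2}$ into $C^{j-1,1/2}$.

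Insert $m_2[\varphi]$ in the first equation of (4.1), solve with zero boundary values, and restrict to $\mathcal S$. By interior estimates, this defines a continuous compact map of $\mathcal B$ into itself when $\varepsilon$ is small. Schauder's theorem gives a fixed point. Each application of the map gains one derivative, so $\varphi$ and $m_2$ are smooth in $\Omega$.

*The third equation.* On the support of $m_1$ we have $\bar q=t+t^3$. A solution is
$$\tau_0(r,t)=-\frac1{\varepsilon(1+3t^2)}\int_r^\infty[r^2m_1,\varphi](\tilde r,t)\,\tilde r\,d\tilde r ,$$
which is smooth and supported in $|x|\le\rho/2$.

The function $\varphi$ is bounded and belongs to $H^1_0$ of the five-dimensional cylinder, so $p\in Y_0$. Both $y_0$ and $\tau_0$ are smooth and compactly supported. They form a state for
$$f=-\nu\Delta y_0+(y_0\cdot\nabla)y_0-\tau_0e_3,\qquad g=-\kappa\Delta\tau_0 .\qquad\square$$

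## APPENDIX

We need unique continuation for (3.1) with a coefficient $\tau$ that may be unbounded near the floor.

**LEMMA A.1.** *Let $p,q\in H^2_{\rm loc}$ and $\lambda\in H^1_{\rm loc}$ solve* (3.1) *in a connected open subset of $\mathbb R^3$, with $y,\beta\in L^\infty_{\rm loc}$ and $\tau\in L^3_{\rm loc}$. If $p$ and $q$ vanish in a ball, they vanish identically.*

*Proof.* By connectedness, it suffices to pass from a small ball to any larger concentric ball $\mathcal O$ that is compactly contained in the domain. Take the centre to be $0$. Put $\psi=c-|x|^2$, with $c$ so large that $\psi>0$ on $\overline{\mathcal O}$, and put $\varpi=\exp(se^{\gamma\psi})$.

Let $v,\zeta\in H_0^2(\mathcal O)$ vanish in the small ball, and let $\pi\in H^1_0(\mathcal O)$. The Carleman inequalities of [5, Theorems 2.1 and 2.2] imply that, for large $s$ and $\gamma$ and with $C$ independent of both,
$$\|\varpi\nabla v\|+s\|\varpi v\|\le\frac C\gamma\big(\|\varpi(\nabla\pi-\Delta v)\|+\|\varpi\nabla\operatorname{div}v\|\big),\tag{A.1}$$
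$$s^{1/2}\|\varpi\nabla\zeta\|+s^{3/2}\|\varpi\zeta\|\le C\|\varpi\Delta\zeta\|.\tag{A.2}$$
The norms are those of $L^2(\mathcal O)$. By (A.2), $\|\Delta(\varpi\zeta)\|\le C_\gamma s^{1/2}\|\varpi\Delta\zeta\|$. Sobolev's inequality and (A.2) then give
$$\|\varpi\tau\nabla\zeta\|\le\|\tau\|_{L^3}\|\varpi\nabla\zeta\|_{L^6}\le C_\gamma s^{1/2}\|\varpi\Delta\zeta\|.\tag{A.3}$$

Take $(v,\pi,\zeta)=\chi\,(p,\lambda/\nu,q)$, where $\chi\in C_c^\infty(\mathcal O)$ equals $1$ for $|x|\le\rho$. Let $\varpi_\rho$ be the value of $\varpi$ at $|x|=\rho$. All the commutators have weighted norm at most $C\varpi_\rho$.

For large $s$, the equation for $q$ and (A.2) give $\|\varpi\Delta\zeta\|\le C(\|\varpi v\|+\varpi_\rho)$. In (A.1), we fix $\gamma$ large enough to absorb $D(v)y$. By (A.3), the term $\tau\nabla\zeta$ is then absorbed for large $s$. We obtain $\|\varpi v\|+\|\varpi\zeta\|\le C\varpi_\rho$.

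Letting $s\to\infty$ gives $p=q=0$ for $|x|<\rho$. Since $\rho$ can be any number less than the radius of $\mathcal O$, the lemma follows. $\square$
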